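\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dmax}{d_{\max}}

\title{Scheduling with a Single Resource per Job:\\ the Exact Ratio of SPT-\textit{available} and an Efficient Approximation Scheme for Weighted Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs on $m$ identical machines, where every job occupies one exclusive resource while it runs. For the total completion time, Janssen et al.\ proved that the SPT-\textit{available} rule is a $(2-\frac1m)$-approximation, and gave a lower bound of $\frac43$ on three machines. First, we determine the ratio of this rule exactly for every $m$. It is at most $\frac43$, with equality if and only if $m$ is divisible by three. The ratio stays the same for the total weighted completion time if the jobs are listed by weight over processing time. Then we give an efficient polynomial time approximation scheme for the weighted problem, with $m$ part of the input. It finds a $(1+\varepsilon)$-approximation with $O(n\log n)+g(\varepsilon)n$ arithmetic operations, where $g$ depends only on $\varepsilon$. The weighted problem is strongly $\mathcal{NP}$-hard, so it has no fully polynomial scheme unless $\mathcal{P}=\mathcal{NP}$.
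\end{abstract}

\section{Introduction}
This paper is about scheduling jobs on identical parallel machines when each job needs one additional resource, and no resource can serve two jobs at once. The resources therefore partition the jobs. In the three-field notation of Graham et al.~\cite{graham}, minimizing the total completion time in this setting is written $P|\textit{partition}|\sum_j C_j$. We also consider $P|\textit{partition}|\sum_j w_jC_j$, in which the jobs have weights.

The problem was studied by Janssen et al.~\cite{janssen} as a model of a photolithography bay, where the resource is the reticle that carries the pattern for a wafer. They proposed the SPT-\textit{available} rule: a free machine takes a shortest waiting job whose resource is free. They showed that this is a $(2-\frac1m)$-approximation \cite[Theorem 19]{janssen} and that its ratio on three machines is at least $\frac43$ \cite[Lemma 16]{janssen}. They asked for this gap to be closed, and for algorithms with better ratios. We know of no later improvement of either bound for the rule.

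Without resources, the corresponding questions have been answered. On one machine it is optimal to order the jobs by nonincreasing $w_j/p_j$ (Smith~\cite{smith}). The problem $P||\sum_j w_jC_j$ is strongly $\mathcal{NP}$-hard~\cite{garey}, and list scheduling in Smith's order has ratio $(1+\sqrt2)/2$ (Kawaguchi and Kyan~\cite{kk}). Skutella and Woeginger~\cite{sw} gave a polynomial time approximation scheme for it, and Afrati et al.~\cite{afrati} gave one that allows release dates. A result on load balancing is also closely related to our work. Avidor, Azar and Sgall~\cite{aas} proved that assigning each job to a least loaded machine approximates the sum of the squared loads within $\frac43$, and that this is tight exactly when three divides $m$.

With one resource per job, Strusevich~\cite{strusevich} gave a fast algorithm for the total completion time of unit jobs, and Deppert et al.~\cite{deppert} studied the makespan. If conflicts between jobs are given by an arbitrary graph, then minimizing the total completion time is strongly $\mathcal{NP}$-hard on two machines (Tellache et al.~\cite{tellache}). If the order of the jobs of each resource is prescribed, one obtains chain precedence constraints. For these, Du, Leung and Young~\cite{dly} proved that preemption does not decrease the total weighted completion time. In the unweighted problem the jobs of a resource can be taken in SPT order \cite[Theorem 12]{janssen}. Example~\ref{ex:order} shows that the analogous statement for Smith's order is false, so with weights these orders have to be found as well.

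We obtain two main results. The first (Theorem~\ref{thm:ratio}) is that the approximation ratio of SPT-\textit{available} on $m$ machines is exactly
\begin{equation}\label{eq:rho}
\rho_m=1+\max_{k\in\{0,\dots,m\}}\frac{\sqrt{k(4m-3k)}-k}{2m}\le\frac43 .
\end{equation}
The same is true for weighted jobs listed in Smith's order. This closes the gap for every $m$. The proof splits the objective over the initial segments of the list, and reduces each segment to the extremal problem for sums of squares that underlies~\cite{aas}. The second result (Theorem~\ref{thm:eptas}) is an efficient polynomial time approximation scheme for $P|\textit{partition}|\sum_j w_jC_j$. For fixed $\varepsilon$ it needs $O(n\log n)$ arithmetic operations, like the rule itself. Its output is a list, on which the same dispatching rule is a $(1+\varepsilon)$-approximation. Section~\ref{sec:prop} collects the properties that we need, Section~\ref{sec:spt} analyzes the rule, and Sections~\ref{sec:similar} and~\ref{sec:scheme} develop the scheme.

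\section{Definitions}
There are $m$ identical machines and a set $J$ of $n$ jobs. Job $j$ has a processing time $p_j>0$ and a weight $w_j>0$, both rational, and we call $w_j/p_j$ its \emph{density}. We identify a resource with the set of jobs that use it, so the resources form a partition $R$ of $J$. The resource of job $j$ is $r_j$. For $X\subseteq J$ we write $p(X)=\sum_{j\in X}p_j$ and $w(X)=\sum_{j\in X}w_j$. We also write $x^+=\max\{x,0\}$.

\begin{definition}
A \emph{preemptive schedule} runs each job $j$ during finitely many intervals $[t,t')\subseteq[0,\infty)$ of total length $p_j$. At any time at most $m$ jobs run, and they have different resources. The schedule is \emph{non-preemptive} if every job has a single interval. The end of the last interval of $j$ is $C_j$, and the \emph{cost} of the schedule is $\sum_j w_jC_j$.
\end{definition}

A non-preemptive schedule is put on the machines by giving each job a free machine when it starts. We let $\OPT$ be the infimum of the cost over all preemptive schedules. By Proposition~\ref{prop:list} below, this is also the optimum without preemption. In every schedule, the number of jobs of a set $X$ that run simultaneously is at most
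\[
f(X)=\min\bigl\{m,\ |\{r_j: j\in X\}|\bigr\}.
\]

We will apply the dispatching rule of~\cite{janssen} to arbitrary lists.

\begin{definition}
The \emph{list schedule} of an ordering of $J$ is built as follows. At time $0$ and at every completion time, all jobs that finish at that time first release their machines and resources. Then, as long as a machine is free, we start the first waiting job of the list whose resource is free, if there is one. Among the jobs started at this time, a job whose resource has just been released gets the machine that released it.
\end{definition}

The list schedule is non-preemptive and can be computed with two priority queues in $O(n\log n)$ time. Following~\cite{janssen}, a \emph{train} is a maximal sequence of jobs of one resource that are processed without a pause. In a list schedule every train lies on one machine.

The approximation scheme works with deadlines, and turns them into a schedule only at the end.

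\begin{definition}
A vector $d$ of positive deadlines is \emph{attainable} if some preemptive schedule has $C_j\le d_j$ for all $j$. We write $\dmax(X)=\max_{j\in X}d_j$ and $\dmax(\emptyset)=0$.
\end{definition}

Finally, we use mean busy times, as in Goemans et al.~\cite{gqssw}.

\begin{definition}
The \emph{mean busy time} of job $j$ in a schedule is $M_j=\frac1{p_j}\int t\,dt$, where the integral is over the times at which $j$ runs. For $X\subseteq J$, let $Q(X)=\sum_{j\in X}p_jM_j$.
\end{definition}

We have $C_j\ge M_j+p_j/2$, with equality if $j$ is not interrupted. If $N_X(t)$ jobs of $X$ run at time $t$, and $V_X(t)=\int_t^\infty N_X(s)\,ds$ is the work of $X$ left at time $t$, then
\begin{equation}\label{eq:Q}
Q(X)=\int_0^\infty t\,N_X(t)\,dt=\int_0^\infty V_X(t)\,dt .
\end{equation}

Running times count arithmetic operations and comparisons. Rounding a number to an integer or to a power of $1+\varepsilon$ counts as one operation. The numbers that occur have a length bounded by a function of $\varepsilon$ times a fixed polynomial in the input length.

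\section{Problem Properties}\label{sec:prop}
In this section we describe list schedules and give a lower bound on $Q$. These two facts suffice for Section~\ref{sec:spt}. After that we show how attainable deadlines are converted into a list, and we characterize them.

We begin by showing that, in a list schedule, a job is never held up by a job that comes later in the list.

\begin{lemma}\label{lem:prefix}
Let $X$ be an initial segment of a list. At any time $t$, the list schedule runs exactly $f(\{j\in X: C_j>t\})$ jobs of $X$.
\end{lemma}
\begin{proof}
Call the first unfinished job of a resource, in list order, its \emph{head}. We claim that the running jobs are always the first $m$ heads, or all heads if there are fewer than $m$. This holds at time $0$. At a completion time, each finishing head disappears or is replaced by a job later in the list. So the number of heads in front of a job that keeps running does not increase, and this job is still among the first $m$ heads. The first waiting job with a free resource is the first head that is not running. Starting such jobs until the machines or the heads are used up therefore restores the claim.

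A resource has an unfinished job in $X$ if and only if its head is in $X$, and the heads in $X$ precede all other heads. The lemma follows.
\end{proof}

Let $a(X)$ be the first time at which fewer than $m$ resources have an unfinished job in the initial segment $X$. Lemma~\ref{lem:prefix} has the following consequence.
\begin{quote}
$(*)$ Before time $a(X)$, all $m$ machines process jobs of $X$. From time $a(X)$ on, every resource processes its remaining jobs of $X$ without a pause.
\end{quote}
In particular $a(J)\le p(J)/m$, no train starts after $a(J)$, and the schedule ends by time $p(J)/m+\max_{r\in R}p(r)$.

\begin{lemma}\label{lem:water}
Let $X\subseteq J$ and $\ell_1,\dots,\ell_m\ge0$. Suppose that the indices $i$ with $\ell_i>0$ can be assigned distinct resources $r^i$ with $\ell_i\le p(X\cap r^i)$. Then there are numbers $y_i\ge\ell_i$ with $\sum_{i=1}^m y_i=p(X)$ such that every preemptive schedule has $Q(X)\ge\frac12\sum_{i=1}^m y_i^2$.
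\end{lemma}
\begin{proof}
Since $\sum_i\ell_i\le p(X)$, there is a $\theta\ge0$ for which the numbers $y_i=\max\{\ell_i,\theta\}$ sum to $p(X)$. For $t\le\theta$, the machine capacity gives
\[
V_X(t)\ge p(X)-mt=\sum_i(y_i-t)^+ .
\]
For $t\ge\theta$, the resources give
\[
V_X(t)\ge\sum_i(\ell_i-t)^+=\sum_i(y_i-t)^+ .
\]
Now integrate over $t$ and use~\eqref{eq:Q}.
\end{proof}

Apply the lemma to $X$ with $\ell=0$, and to each set $X\cap r$ with $\ell=(p(X\cap r),0,\dots,0)$. This shows that every preemptive schedule satisfies
\begin{equation}\label{eq:simple}
Q(X)\ge\frac{p(X)^2}{2m}\qquad\text{and}\qquad Q(X)\ge\frac12\sum_{r\in R}p(X\cap r)^2 .
\end{equation}

We continue with preemptions. That they do not help is known for weighted chains~\cite{dly} and for the unweighted problem \cite[Theorem 11]{janssen}. We need a fast version of this fact that uses only the deadlines. Its proof interchanges weights and processing times. For one machine, this symmetry is familiar from two-dimensional Gantt charts~\cite{gw}.

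\begin{proposition}\label{prop:list}
Given attainable deadlines $d$, one can compute in $O(n\log n)$ time a list whose list schedule has cost at most $\sum_j w_jd_j$. In particular, some list schedule has cost $\OPT$.
\end{proposition}
\begin{proof}
Sort the jobs by nonincreasing $d_j$. Compute the list schedule of this ordering with $w_j$ as the processing time of job $j$, and let $D_j$ be its completion times. We claim that
\begin{equation}\label{eq:swap}
\sum_j p_jD_j\le\sum_j w_jd_j .
\end{equation}
Fix a preemptive schedule for the processing times $p$ that meets $d$, and let $A_t$ be the set of jobs that it runs at time $t$. Then $A_t$ is contained in the initial segment $X_t=\{j: d_j>t\}$, and it consists of at most $m$ jobs with different resources. Hence
\[
\sum_{j\in A_t}D_j=\int_0^\infty|\{j\in A_t: D_j>s\}|\,ds\le\int_0^\infty f(\{j\in X_t: D_j>s\})\,ds=w(X_t),
\]
where the last equality follows from Lemma~\ref{lem:prefix}. Integrating over $t$ gives~\eqref{eq:swap}.

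The vector $D$ is attainable for the processing times $w$, so we can repeat the argument with $p$ and $w$ interchanged. It shows that the list schedule for the processing times $p$, with the jobs sorted by nonincreasing $D_j$, has $\sum_j w_jC_j\le\sum_j p_jD_j$. This proves the first statement. The second follows because the completion times of any preemptive schedule are attainable and there are finitely many lists.
\end{proof}

To show that deadlines are attainable, we use McNaughton's wrap-around rule~\cite{mcnaughton}, treating all work of one resource as a single job. It says that given amounts of work fit into a time interval of length $L$ if every resource has at most $L$ work and the total is at most $mL$. A flow network in the style of Horn~\cite{horn} then gives the following criterion.

\begin{lemma}\label{lem:criterion}
Deadlines $d$ are attainable if and only if
\begin{equation}\label{eq:criterion}
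p(X)\le ms+\sum_{r\in R}\bigl(\dmax(X\cap r)-s\bigr)^+\qquad\text{for all }X\subseteq J\text{ and }s\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
A schedule that meets $d$ does at most $ms$ work before time $s$, and at most $(\dmax(X\cap r)-s)^+$ work on $X\cap r$ afterwards. So~\eqref{eq:criterion} is necessary.

For the converse, cut $[0,\dmax(J))$ at the deadlines into intervals $I$. Take a network with the following arcs:
\begin{itemize}
\item from the source to each job $j$, with capacity $p_j$;
\item from $j$ to $(r_j,I)$ for every $I\subseteq[0,d_j)$, with infinite capacity;
\item from $(r,I)$ to $I$ with capacity $|I|$, and from $I$ to the sink with capacity $m|I|$.
\end{itemize}
Consider a finite cut, let $X$ be the jobs on its source side, and put $\nu(t)=|\{r: \dmax(X\cap r)>t\}|$. The capacity of the cut is at least $p(J\setminus X)+\int_0^\infty\min\{m,\nu(t)\}\,dt$. If $s$ is the first time with $\nu(s)<m$, the integral equals the right-hand side of~\eqref{eq:criterion}. So every cut has capacity at least $p(J)$, and there is a flow of value $p(J)$. Applying the wrap-around rule in each interval turns this flow into a schedule that meets $d$.
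\end{proof}

We end this section with the example mentioned in the introduction.

\begin{example}[Smith's order within a resource is not optimal]\label{ex:order}
Take two machines and four jobs with processing times $3,3,2,4$ and densities $17,16,15,14$. Only jobs $2$ and $3$ share a resource. If we ignore the resources, an optimal schedule uses Smith's order on each machine. Its cost is $\sum_j w_jp_j$ plus the sum of $p_iw_j$ over the pairs $i<j$ on the same machine. This second sum is $256$ for the split $\{1,2\},\{3,4\}$. It is $258$ for the other two splits into pairs, and at least $294$ if three jobs share a machine. The best split runs job $3$ in $[0,2)$ and job $2$ in $[3,6)$, so it respects the resources. Hence job $3$ precedes job $2$ in every optimal non-preemptive schedule, although its density is lower.
\end{example}

\section{Shortest processing time first}\label{sec:spt}
In this section we determine the approximation ratio of the rule of Janssen et al.\ and of its weighted version.

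\begin{definition}
The WSPT-\textit{available} rule returns the list schedule of the jobs sorted by nonincreasing density, with ties broken arbitrarily. If all weights are $1$, this is the SPT-\textit{available} rule.
\end{definition}

For $0\le x\le1$, let
\[
\delta(x)=\tfrac12\bigl(\sqrt{x(4-3x)}-x\bigr),
\]
so that~\eqref{eq:rho} reads $\rho_m=1+\max_k\delta(k/m)$. The number $\delta=\delta(x)$ is the nonnegative root of $\delta^2+x\delta-x(1-x)$. It is zero for $x\in\{0,1\}$. For $0<x<1$ it is positive, and the equation can be written as
\begin{equation}\label{eq:delta}
1+\frac x\delta=\frac{1+\delta}{1-x}.
\end{equation}
The polynomial is increasing in $\delta\ge0$, and its value at $\delta=\frac13$ is $(x-\frac13)^2$. Thus $\rho_m\le\frac43$, with equality if and only if three divides $m$. The first values are
\[
\rho_1=1,\qquad \rho_2=\frac{3+\sqrt5}{4}\approx1.309,\qquad \rho_3=\frac43,\qquad \rho_4=\frac{7+\sqrt{13}}{8}\approx1.326 .
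\]

We start with the lower bound, which extends the three-machine instance of \cite[Lemma 16]{janssen}.

\begin{lemma}\label{lem:lower}
On $m$ machines, SPT-\textit{available} is not an $\alpha$-approximation for $P|\textit{partition}|\sum_j C_j$ for any $\alpha<\rho_m$, however ties are broken.
\end{lemma}
\begin{proof}
This is trivial for $m=1$. For $m\ge2$, choose $0<k<m$ attaining the maximum in~\eqref{eq:rho}, and put $x=k/m$ and $\delta=\delta(x)$. Let $a$ be a large multiple of $m-k$ and let $L=\lceil a/\delta\rceil$. Take $ma$ jobs of length $1$ with private resources, and $k$ further resources that each have $L$ jobs of length $1+1/a$.

The rule fills $[0,a)$ with the unit jobs and then processes the $k$ further resources in parallel. For fixed $m$, this costs
\[
\tfrac12ma^2+kLa+\tfrac12kL^2+O(a).
\]
Another schedule gives each of these $k$ resources a machine from time $0$, and divides the unit jobs evenly over the other machines. It costs
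\[
\tfrac12kL^2+\frac{(ma)^2}{2(m-k)}+O(a).
\]
As $a\to\infty$, the quotient of the two costs tends to
\[
\frac{1+2x/\delta+x/\delta^2}{x/\delta^2+1/(1-x)}
=\frac{(1+\delta)x/\delta^2+(1+x/\delta)}{x/\delta^2+1/(1-x)}=1+\delta ,
\]
where we used~\eqref{eq:delta}.
\end{proof}

For the upper bound we need an inequality between two sums of squares. It is essentially the extremal problem in the analysis of greedy load balancing by Avidor, Azar and Sgall~\cite{aas}. We include a proof for completeness.

\begin{lemma}\label{lem:squares}
Let $0\le\ell_i\le y_i$ for $i=1,\dots,m$, and let $a=\frac1m\sum_i(y_i-\ell_i)$. Then $\sum_i(a+\ell_i)^2\le\rho_m\sum_i y_i^2$.
\end{lemma}
\begin{proof}
Fix $y$. Since $a$ is an affine function of $\ell$, the left-hand side is convex in $\ell$, and it is largest at a vertex of the box $\prod_i[0,y_i]$. So we may assume that $\ell_i=y_i$ for $i$ in some set $K$, and $\ell_i=0$ otherwise. Let $k=|K|$. Then $ma=\sum_{i\notin K}y_i$. If $k=m$, then $a=0$ and we are done. If $k<m$, the Cauchy--Schwarz inequality gives
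\begin{equation}\label{eq:cs}
\frac{(ma)^2}{m-k}\le\sum_{i\notin K}y_i^2 ,
\end{equation}
which settles the case $k=0$. Otherwise put $x=k/m$ and $\delta=\delta(x)>0$. Using $2ay_i\le a^2/\delta+\delta y_i^2$, we obtain
\begin{align*}
\sum_i(a+\ell_i)^2&=ma^2+\sum_{i\in K}(2ay_i+y_i^2)\\
&\le ma^2\Bigl(1+\frac x\delta\Bigr)+(1+\delta)\sum_{i\in K}y_i^2\\
&=(1+\delta)\Bigl(\frac{(ma)^2}{m-k}+\sum_{i\in K}y_i^2\Bigr)&&\text{(by \eqref{eq:delta})}\\
&\le\rho_m\sum_i y_i^2&&\text{(by \eqref{eq:cs}).}\qedhere
\end{align*}
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:ratio}
For every $m$, the approximation ratio of SPT-\textit{available} for $P|\textit{partition}|\sum_j C_j$ on $m$ machines is exactly $\rho_m\le\frac43$. The same holds for WSPT-\textit{available} and $P|\textit{partition}|\sum_j w_jC_j$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower}, it suffices to prove the upper bound for weighted jobs. We mark the quantities of the schedule of the rule with $G$, and those of an arbitrary preemptive schedule with a star.

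Let $X$ be an initial segment of the list and let $a=a(X)$. At time $a$, fewer than $m$ resources have work of $X$ left in the schedule of the rule. Let $\ell_1,\dots,\ell_m$ be these amounts of work, padded with zeros. By $(*)$, the number of jobs of $X$ that run at time $t$ is $|\{i: a+\ell_i>t\}|$. Therefore
\[
p(X)=\sum_i(a+\ell_i)\qquad\text{and}\qquad Q^G(X)=\frac12\sum_i(a+\ell_i)^2 .
\]
Lemma~\ref{lem:water} provides numbers $y_i\ge\ell_i$ with sum $p(X)$, so $a=\frac1m\sum_i(y_i-\ell_i)$. Lemmas~\ref{lem:squares} and~\ref{lem:water} give
\begin{equation}\label{eq:segment}
Q^G(X)\le\frac{\rho_m}2\sum_i y_i^2\le\rho_m\,Q^*(X).
\end{equation}

Number the jobs $1,\dots,n$ in list order and let $X_k=\{1,\dots,k\}$. Put $\lambda_k=w_k/p_k-w_{k+1}/p_{k+1}$ for $k<n$, and $\lambda_n=w_n/p_n$. These numbers are nonnegative, and $w_j=p_j\sum_{k\ge j}\lambda_k$. So $\sum_j w_jM_j=\sum_k\lambda_kQ(X_k)$ in every schedule. As the rule does not preempt,
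\begin{align*}
\sum_j w_jC_j^G&=\sum_k\lambda_kQ^G(X_k)+\frac12\sum_j w_jp_j\\
&\le\rho_m\sum_k\lambda_kQ^*(X_k)+\frac12\sum_j w_jp_j&&\text{(by \eqref{eq:segment})}\\
&\le\rho_m\sum_j w_j\Bigl(M_j^*+\frac{p_j}2\Bigr)\le\rho_m\sum_j w_jC_j^* .&&\qedhere
\end{align*}
\end{proof}

\section{Jobs with similar densities}\label{sec:similar}
To get below $\rho_m$, we need a different list. We first treat instances whose densities are close to each other. The outline follows Alon et al.~\cite{aawy}: set aside what is very large, round the rest, and solve an integer program of constant dimension. Here these steps have to be carried out for whole resources.

From now on, $0<\varepsilon\le1$ and $1/\varepsilon$ is an integer. Let
\[
h=64/\varepsilon^3\qquad\text{and}\qquad\Lambda=(1+\varepsilon)^{h-1}.
\]
In this section, all densities belong to $\{1,1+\varepsilon,\dots,(1+\varepsilon)^{h-1}\}$. We write $\mu=p(J)/m$ for the average load.

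\begin{lemma}\label{lem:large}
If $p(r)>(\Lambda+1)\mu$, then in some optimal schedule one machine processes all jobs of $r$ and no other jobs.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:list}, there is a list schedule of cost $\OPT$. Let $a=a(J)\le\mu$. Some machine $i$ is idle at time $a$. It stays idle, because no train starts after $a$ and every train lies on one machine. So the jobs on machine $i$ have total weight at most $\Lambda\mu$.

Let $s\le a$ be the starting time of the last train of $r$. The length of this train is at least $p(r)-s>\Lambda\mu$, and hence so is its weight. In particular, it is not on machine $i$.

Suppose that $s>0$. Choose $\eta>0$ smaller than $s$, and smaller than half of every gap between two consecutive trains of the same resource. Delay all work that machine $i$ does from time $s-\eta$ on by $\eta$, preempting a job if necessary. Then advance the last train of $r$ by $\eta$, using machine $i$ during $[s-\eta,s)$. The order of the work within each train is preserved and no work moves by more than $\eta$, so no resource conflict arises. The delay costs at most $\eta\Lambda\mu$, and the advance saves more than that. This is a preemptive schedule of cost less than $\OPT$, a contradiction.

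Hence $s=0$, and $r$ occupies one machine during $[0,p(r))$. Since $p(r)>a$, no other train follows on this machine.
\end{proof}

\begin{proposition}\label{prop:similar}
Suppose that all densities belong to $\{1,1+\varepsilon,\dots,(1+\varepsilon)^{h-1}\}$. Then attainable deadlines $d$ with $\sum_j w_jd_j\le(1+\varepsilon)^2\OPT$ can be computed in time $O(n\log n)+g(\varepsilon)n$, where $g$ depends only on $\varepsilon$.
\end{proposition}
\begin{proof}
As long as the largest resource satisfies the condition of Lemma~\ref{lem:large}, schedule it in Smith's order on a machine of its own, remove the resource and the machine, and update $\mu$. The completion times of its jobs serve as their deadlines. By the lemma, this loses nothing. The condition cannot hold if $m=1$, so we do not run out of machines. If no jobs remain, we are done.

We may thus assume that $p(r)\le(\Lambda+1)\mu$ for all $r$. Summing over the resources shows that $m\le(\Lambda+1)n$. Multiply all processing times and weights by a common factor so that $\mu=4\Lambda/\varepsilon$. By~\eqref{eq:simple} we have $\OPT\ge\mu\,p(J)/2$, that is,
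\begin{equation}\label{eq:error}
2\Lambda\,p(J)\le\varepsilon\,\OPT .
\end{equation}
Define the constants
\[
T=\lceil(\Lambda+2)\mu\rceil,\qquad N=5hT/\varepsilon,\qquad q=N^{-3}.
\]
They depend only on $\varepsilon$, and $N$ is an integer. Every list schedule ends by time $T$. For $k=1,\dots,T$, \emph{slot} $k$ is the interval $[k-1,k)$.

A resource $r$ is \emph{light} if $p(r)\le1/N$, and \emph{heavy} otherwise. A job is \emph{big} if its resource is heavy and $p_j>N^{-2}$. We partition $J$ into \emph{items}:
\begin{itemize}
\item each big job is an item;
\item the other jobs of a heavy resource form one \emph{bundle} for each density that occurs among them;
\item the jobs of all light resources together form one \emph{free bundle} for each density that occurs among them.
\end{itemize}
Below, the word bundle includes free bundles. A heavy resource $r$ has at most $N^2p(r)$ big jobs and at most $h$ bundles, and there are at most $Np(J)$ heavy resources. Since $h\le N$ and $p(J)\ge1$, there are at most $3N^2p(J)$ items. For an item $e$, let $\beta_e$ be its density and let $\bar p_e$ be $p(e)$ rounded down to a multiple of $q$.

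A \emph{plan} assigns to each item $e$ and slot $k$ a nonnegative multiple $z_{ek}$ of $q$, such that
\begin{equation}\label{eq:plan}
\sum_k z_{ek}=\bar p_e,\qquad \sum_{e\subseteq r}z_{ek}\le1,\qquad \sum_e z_{ek}\le m
\end{equation}
for all items $e$, heavy resources $r$ and slots $k$. In a plan, a big job $e$ costs $\beta_e\bar p_e\max\{k: z_{ek}>0\}$ and a bundle $e$ costs $\beta_e\sum_k kz_{ek}$. The rest of the proof has three steps.

\medskip
\noindent\textit{There is a plan of cost at most $\OPT+\Lambda p(J)$.}
Take an optimal list schedule. Let $z_{ek}$ be the work it does on $e$ in slot $k$, multiplied by $\bar p_e/p(e)$. These numbers satisfy~\eqref{eq:plan}, and their cost is at most $\sum_j w_j\lceil C_j\rceil\le\OPT+\Lambda p(J)$. It remains to make them multiples of $q$. Forbid each big job to use a slot after its present last slot, so that its cost cannot increase. The solutions of~\eqref{eq:plan} are then the flows that send $\bar p_e$ from each item $e$ through nodes $(r,k)$ and $k$ to a sink, where free bundles are joined directly to the nodes $k$. All supplies and capacities are multiples of $q$, and the cost of the bundles is linear. By the integrality of minimum cost flows, this linear cost has a minimizer in multiples of $q$, which is the required plan.

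\medskip
\noindent\textit{A cheapest plan can be found in time $g(\varepsilon)n$.}
Describe an item by its density, its rounded size, and whether it is a big job. The \emph{type} of a heavy resource is the multiset of the descriptions of its items. A heavy resource has at most $N^2T+h$ items, each of size at most $T$, so the number of types is bounded in terms of $\varepsilon$. A \emph{pattern} of a type is a choice of multiples $z_{ek}\ge0$ of $q$ for its items that satisfies the first two conditions in~\eqref{eq:plan}. The number of patterns is also bounded in terms of $\varepsilon$.

Use one nonnegative integer variable per pattern to count the resources that follow it, and at most $hT$ nonnegative integer variables $z_{ek}/q$ for the free bundles. For every type, the pattern counts must add up to the number of resources of that type. For every slot, the third condition in~\eqref{eq:plan} must hold. These constraints and the cost are linear. The dimension and the coefficients are bounded in terms of $\varepsilon$, and the right-hand sides are integers of size at most $(\Lambda+1)n$. An integer program with $v$ variables can be solved in time $v^{O(v)}$ times a fixed polynomial in its encoding length~\cite{lenstra,kannan}. Together with determining the types and handing out the patterns, this takes time $g(\varepsilon)n$.

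\medskip
\noindent\textit{A plan of cost $Z$ gives attainable deadlines with $\sum_j w_jd_j\le(1+\varepsilon)(Z+\Lambda p(J))$.}
First add the missing amount $p(e)-\bar p_e<q$ to every item. For a big job we add it in the last slot that the job uses, and for a bundle we add it in slot $T$. With $p(e)$ in place of $\bar p_e$, the cost increases by at most $\Lambda qT$ per item. In total this is at most $3\Lambda Tp(J)/N\le\Lambda p(J)$.

For a big job $j$, let $k_j$ be its last slot. For a bundle $e$, fill the amounts reserved for it with its jobs, one job after another and in increasing order of the slots. Let $k_j$ be the first slot that receives a part of job $j$, and move all of $j$ to slot $k_j$. Work only moves to earlier slots, so $\sum_{j\in e}w_jk_j$ is at most the cost of $e$. Hence
\[
\sum_j w_jk_j\le Z+\Lambda p(J).
\]

In this last move, a slot gains work from at most one job per bundle, namely the last one that starts in it. So in any slot, the work of a heavy resource $r$ exceeds its amount in the original plan by at most
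\[
qN^2p(r)+h\bigl(q+N^{-2}\bigr)\le\frac{p(r)}N+\frac{2h}{N^2}\le\frac{3h\,p(r)}N\le\varepsilon ,
\]
where we used $1/N<p(r)\le T$. The free bundles together gain at most $h(q+1/N)\le2h/N$. The total gain of a slot is therefore at most
\[
\frac{3hm\mu+2h}N\le\frac{5hTm}N=\varepsilon m .
\]
A light resource has at most $1/N$ work altogether. Thus every slot contains at most $1+\varepsilon$ work of each resource, and at most $(1+\varepsilon)m$ work in total. Stretch the slots to length $1+\varepsilon$ and apply the wrap-around rule in each. This shows that the deadlines $d_j=(1+\varepsilon)k_j$ are attainable. They are computed from the plan in time $O(Tn)$.

\medskip
By the three steps and~\eqref{eq:error}, a cheapest plan gives
\[
\sum_j w_jd_j\le(1+\varepsilon)\bigl(\OPT+2\Lambda p(J)\bigr)\le(1+\varepsilon)^2\OPT .\qedhere
\]
\end{proof}

\section{Jobs with arbitrary densities}\label{sec:scheme}
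As in Skutella and Woeginger~\cite{sw}, we divide the jobs into groups of similar density, with boundaries chosen by a shifting argument. In our problem the schedules of the groups cannot simply be concatenated on each machine, because this would create resource conflicts. The next lemma takes the place of concatenation. It says that a job only has to wait for the average load of the earlier groups and for their work on its own resource.

\begin{lemma}\label{lem:merge}
Let $G_1,\dots,G_B$ be a partition of $J$ and write $G_{<b}=G_1\cup\dots\cup G_{b-1}$. Suppose that, for every $b$, the deadlines $(d_j)_{j\in G_b}$ are attainable for the jobs $G_b$ alone on $m$ machines. Then the deadlines
\[
d'_j=d_j+\frac{p(G_{<b})}m+p(G_{<b}\cap r_j)\qquad(j\in G_b)
\]
are attainable for $J$.
\end{lemma}
\begin{proof}
We verify~\eqref{eq:criterion} for $d'$. Fix $X\subseteq J$ and $s\ge0$. Put $\sigma_c=p(G_{<c})/m$, and let $b$ be the largest index with $\sigma_b\le s$. It exists since $\sigma_1=0$. Let $R'$ be the set of resources that have a job of $X$ in a group after $G_b$.

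Let $r\in R'$, and let $G_c$ be the last group that meets $X\cap r$. Then $\sigma_c>s$. The jobs of $Y=X\cap r\cap G_c$ can only run one at a time, so $\dmax(Y)\ge p(Y)$. Consequently
\begin{equation}\label{eq:late}
\dmax'(X\cap r)-s\ge p(Y)+p(G_{<c}\cap r)\ge p(X\cap r).
\end{equation}

Let $X'$ consist of the jobs of $X$ whose resource is not in $R'$. Then $X'\subseteq G_{<b}\cup G_b$. Apply~\eqref{eq:criterion} in the instance $G_b$ to the set $X'\cap G_b$ and the time $s-\sigma_b$. This gives
\begin{align*}
p(X')&\le m\sigma_b+p(X'\cap G_b)\\
&\le ms+\sum_{r\notin R'}\bigl(\dmax(X\cap G_b\cap r)+\sigma_b-s\bigr)^+\\
&\le ms+\sum_{r\notin R'}\bigl(\dmax'(X\cap r)-s\bigr)^+ .
\end{align*}
Adding~\eqref{eq:late} for all $r\in R'$ yields~\eqref{eq:criterion}.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:eptas}
For every $\varepsilon>0$, a non-preemptive schedule for $P|\textit{partition}|\sum_j w_jC_j$ of cost at most $(1+\varepsilon)\OPT$ can be computed with $O(n\log n)+g(\varepsilon)n$ arithmetic operations, where $g$ depends only on $\varepsilon$. The numbers of machines and resources are part of the input, and the schedule is a list schedule.
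\end{theorem}
\begin{proof}
We achieve the factor $(1+\varepsilon)^4$ when $1/\varepsilon$ is an integer, which suffices after rescaling $\varepsilon$. Round the weights up so that all densities are integer powers of $1+\varepsilon$. This loses a factor of at most $1+\varepsilon$. In the rest of the proof, $w$ and $\OPT$ refer to the rounded instance.

For $c\in\mathbb Z$, let $J_c$ be the set of jobs of density $\beta_c=(1+\varepsilon)^{-c}$. For an offset $o\in\{0,\dots,h-1\}$, put the classes $J_c$ with the same value of $\lfloor(c+o)/h\rfloor$ into one group. Let $G_1,\dots,G_B$ be the nonempty groups in order of decreasing density. For sets of jobs $X$ and $Y$, define
\[
\langle X,Y\rangle=\frac{p(X)\,p(Y)}m+\sum_{r\in R}p(X\cap r)\,p(Y\cap r).
\]
Passing from $d$ to $d'$ in Lemma~\ref{lem:merge} increases the weighted sum of the deadlines by
\[
E_o=\sum\beta_{c'}\langle J_c,J_{c'}\rangle ,
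\]
where the sum is over the pairs $c<c'$ that the offset $o$ puts into different groups. This quantity does not depend on $d$.

We claim that $E_o\le\varepsilon\,\OPT$ for some $o$. Put $u_c=\beta_c\langle J_c,J_c\rangle$. By~\eqref{eq:simple}, an optimal schedule satisfies $u_c\le4\beta_cQ(J_c)\le4\sum_{j\in J_c}w_jC_j$. Hence $\sum_c u_c\le4\,\OPT$. The number $\langle X,Y\rangle$ is the standard inner product of two vectors, one determined by $X$ and the other, in the same way, by $Y$. With $\gamma=(1+\varepsilon)^{-1/2}$, the Cauchy--Schwarz inequality therefore gives, for $c<c'$,
\[
\beta_{c'}\langle J_c,J_{c'}\rangle\le\sqrt{\beta_{c'}/\beta_c}\,\sqrt{u_cu_{c'}}\le\gamma^{c'-c}\,\frac{u_c+u_{c'}}2 .
\]
At most $c'-c$ of the $h$ offsets separate $c$ from $c'$. Since $1-\gamma\ge\varepsilon/4$ for $\varepsilon\le1$, we get
\[
\frac1h\sum_{o=0}^{h-1}E_o\le\frac1h\sum_{k\ge1}k\gamma^k\sum_c u_c\le\frac{4\gamma}{h(1-\gamma)^2}\,\OPT\le\frac{64}{h\varepsilon^2}\,\OPT=\varepsilon\,\OPT ,
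\]
which proves the claim.

The algorithm sorts the jobs by density and computes every $E_o$ in one pass over the jobs, keeping the total work of the earlier groups and their work on each resource. It selects an offset with the smallest $E_o$. After the weights of a group are multiplied by a power of $1+\varepsilon$, Proposition~\ref{prop:similar} applies to this group alone on $m$ machines. This gives deadlines $d$ for all groups. The optimal values of the groups add up to at most $\OPT$, since an optimal schedule for $J$ can be restricted to each group. So Lemma~\ref{lem:merge} gives attainable deadlines $d'$ with
\[
\sum_j w_jd'_j\le(1+\varepsilon)^2\OPT+\varepsilon\,\OPT\le(1+\varepsilon)^3\OPT .
\]
Finally, Proposition~\ref{prop:list} turns $d'$ into a list schedule of at most this cost.

Choosing the offset takes time $O(n\log n+hn)$. The groups are disjoint, so together they take time $O(n\log n)+g(\varepsilon)n$. The last step takes time $O(n\log n)$.
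\end{proof}

If every job has a private resource, the problem is $P||\sum_j w_jC_j$, which is strongly $\mathcal{NP}$-hard~\cite{garey}. Hence no scheme for the weighted problem runs in time polynomial in both the input length and $1/\varepsilon$, unless $\mathcal P=\mathcal{NP}$.

\section{Conclusion}
We showed that SPT-\textit{available} has approximation ratio exactly $\rho_m\le\frac43$ on $m$ machines, where the previous upper bound was $2-\frac1m$, and that weights do not change this ratio. We also showed that, for fixed $\varepsilon$, a list with ratio $1+\varepsilon$ can be found with $O(n\log n)$ arithmetic operations, again for arbitrary weights.

The function $g$ in Theorem~\ref{thm:eptas} is very large. It would be interesting to find a simple list with a ratio below $\frac43$ for weighted jobs. We also do not know whether the weighted problem has a fully polynomial approximation scheme when the number of machines is fixed. Finally, our proofs assume identical machines and one unit of each resource, and it is natural to ask what remains true without these assumptions.

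\end{document}
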